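# A Short Analysis of Open Loop Optimistic Planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit planning with random, discounted rewards when only $n$ actions can be simulated. Bubeck and Munos (2010) showed that the simple regret of their algorithm OLOP decays at a rate set by the branching factor of the near-optimal sequences of actions. Their proof takes seven lemmas, built around an induction over depths and stopping times. We prove the same theorem, for the same algorithm, from one union bound and one counting argument: every poor episode visits a child of a near-optimal node whose quota of visits is not yet filled, so the poor episodes cannot outnumber the total quota. The argument treats both regimes of the theorem at once, and yields a high-probability bound with explicit constants.

## 1 Introduction

We study an agent who must choose an action from a set $A$ of size $K$, after trying out sequences of actions in a simulator. Each nonempty finite sequence $a$ carries an unknown reward distribution $\nu(a)$ on $[0,1]$, with mean $\mu(a)$. Given a discount factor $\gamma\in(0,1)$, the value of $a\in A^h$ is

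$$V(a)=\sup_{u\in A^\infty:\,u_{1:h}=a}\ \sum_{t\ge1}\gamma^t\mu(u_{1:t}),$$

and $V=V(\emptyset)$ is the optimal value.

Exploration proceeds in episodes. In episode $m$ the agent plays a sequence $a^m$ and observes rewards $Y^m_1,Y^m_2,\dots$ along it. Conditionally on $a^m$ and on the earlier episodes, $Y^m_t$ has law $\nu(a^m_{1:t})$. We do not need the rewards within an episode to be independent. After at most $n$ actions in all, the agent recommends $a(n)\in A$ and incurs the **simple regret**

$$r_n=V-V(a(n)).$$

This model and the algorithm OLOP (Open Loop Optimistic Planning) are due to Bubeck and Munos (2010), who extended the deterministic planner of Hren and Munos (2008). Their regret bound exploits the sharing of samples between sequences with a common prefix. To quantify this sharing, they show that short prefixes accumulate many visits even though exploration is adaptive, and this is the hard part of their proof. The only other proof we know for an algorithm of this form is that of Leurent and Maillard (2019), who follow the same steps for a variant with Kullback–Leibler confidence bounds.

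The contribution of this paper is a proof in which that part is not needed. Instead of showing that prefixes are visited often, we count the episodes that pass through a rarely visited prefix. Each such episode raises the visit count of that prefix, so there are few of them. This way of counting is classical for bandits (Auer et al., 2002) and combinatorial semi-bandits (Gai et al., 2012; Kveton et al., 2015; Chen et al., 2016). Our observation is that it gives the whole theorem, once each episode is cut at the depth that matches its own suboptimality.

**Outline.** Section 2 recalls OLOP and states the theorem. Section 3 compares the argument with earlier ones and identifies what it borrows. The complete proof is in the Appendix, and its only outside ingredient is Hoeffding's lemma.

**Notations.** We view finite sequences as the nodes of a tree with root $\emptyset$. The prefix of $a$ of length $t$ is $a_{1:t}$, with $a_{1:0}=\emptyset$, and an episode *visits* each prefix of the sequence it plays. For every integer $h$ we set

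$$\varepsilon_h=\frac{\gamma^{h+1}}{1-\gamma}.$$

Since the means lie in $[0,1]$, all values lie in $[0,\varepsilon_0]$. Moreover, any sequence $a$ of length at least $h$ satisfies $V(a)\le V(a_{1:h})$ and

$$\sum_{t=1}^h\gamma^t\mu(a_{1:t})\ \le\ V(a)\ \le\ \sum_{t=1}^h\gamma^t\mu(a_{1:t})+\varepsilon_h. \tag{1}$$

## 2 OLOP and its regret

The difficulty of an environment is measured by its near-optimal nodes and their branching factor:

$$\mathcal I_h=\{a\in A^h:\ V-V(a)\le 2\varepsilon_h\},\qquad \kappa_2=\limsup_{h\to\infty}|\mathcal I_h|^{1/h}\in[1,K].$$

For each $\kappa'>\kappa_2$ there is therefore a constant $C\ge1$ such that

$$|\mathcal I_h|\le C(\kappa')^h\quad\text{for all }h\ge0. \tag{2}$$

The algorithm knows neither $\kappa'$ nor $C$.

### 2.1 The algorithm

OLOP plays $M$ episodes of length $L$, as specified in Figure 1. For $a\in A^h$ with $1\le h\le L$, let $T_a(m)$ be the number of visits to $a$ in the first $m$ episodes. If $T_a(m)\ge1$, let $\widehat\mu_a(m)$ be the average of the rewards observed at depth $h$ during these visits, and put

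$$U_a(m)=\sum_{t=1}^h\gamma^t\left(\widehat\mu_{a_{1:t}}(m)+\sqrt{\frac{2\log M}{T_{a_{1:t}}(m)}}\right)+\varepsilon_h .$$

If $T_a(m)=0$, put $U_a(m)=+\infty$. The index of a sequence $a\in A^L$ is

$$B_a(m)=\min_{1\le h\le L}U_{a_{1:h}}(m).$$

> **OLOP** (Bubeck and Munos, 2010)
>
> Set $L=\lceil \log M/(2\log 1/\gamma)\rceil$, with the integer $M$ as large as the constraint $ML\le n$ allows.
>
> For $m=1,\dots,M$: play some $a^m\in\arg\max_{a\in A^L}B_a(m-1)$ and observe $Y^m_1,\dots,Y^m_L$.
>
> Recommend some $a(n)\in\arg\max_{a\in A}T_a(M)$.

*Figure 1: The algorithm. Ties may be broken in any way.*

We assume throughout that $n$ is large enough that $M\ge2$, and hence $L\ge1$.

### 2.2 Main result

The first assertion below is Theorem 3 of Bubeck and Munos (2010). The second is the explicit form in which we prove it. The notation $\tilde O$ hides constants and powers of $\log n$.

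**Theorem 1 (Main Result)** *For every $\kappa'>\kappa_2$, the simple regret of OLOP obeys*

$$\mathbb E r_n=\begin{cases}\tilde O\Big(n^{-\frac{\log1/\gamma}{\log\kappa'}}\Big)&\text{if }\gamma\sqrt{\kappa'}>1,\\[4pt] \tilde O\big(n^{-1/2}\big)&\text{if }\gamma\sqrt{\kappa'}\le1.\end{cases}$$

*More precisely, let $\kappa',C\ge1$ be any numbers satisfying (2), and set*

$$\lambda=\max(\kappa',\gamma^{-2}),\qquad \alpha=\frac{\log 1/\gamma}{\log\lambda},\qquad D=16\,CK^2L^3\log M .$$

*Then, with probability at least $1-2L/M^2$,*

$$r_n\le\frac{2}{1-\gamma}\left(\frac DM\right)^{\alpha}. \tag{3}$$

**Remark 1** *The bound (3) depends on the rewards only through $\kappa'$ and $C$. In particular, it involves no gap between the values of the first actions. Every environment satisfies (2) with $\kappa'=K$ and $C=1$, so we also recover the worst-case guarantee of OLOP, uniformly in $\nu$.*

**Remark 2** *Bubeck and Munos also bound the cumulative regret $R_n=\sum_{m=1}^M(V-V(a^m))$, at the price of a factor of order $n$. This is preserved too. We check at the end of the Appendix that, on the same event, $R_n$ is at most $n/\gamma$ times the right-hand side of (3).*

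## 3 Discussion

**Comparison with the original proof:** We keep four ingredients of Bubeck and Munos (2010), and prove what we need of each:

- the sets $\mathcal I_h$;
- the fact that $a(n)$ opens at least $M/K$ episodes (from their Lemma 4);
- the comparison with an optimal sequence through Hoeffding-type bounds (their Lemmas 5 and 6);
- sample sizes proportional to $\gamma^{2t}$ at depth $t$ (from their Lemma 7).

The difference lies in what is counted. For each depth $h$, they sort the nodes that have just left the near-optimal tree by their number of visits, using a second depth parameter $h'$. They deduce that an ancestor is well sampled when it has enough well-sampled descendants. An induction over a third depth, with a stopping time at each ancestor, then bounds the size of each class. This occupies their Lemmas 7 to 10.

We charge an episode directly to the under-sampled ancestor. The classes, the stopping times and the induction all disappear. A single family of quotas also handles every gap above the target accuracy, so the simple regret needs no sum over scales.

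**Comparison with semi-bandits:** An episode resembles a round of a combinatorial semi-bandit whose items are the nodes of the tree. Charging a poor round to an under-sampled item is the standard technique there, and Shah et al. (2026) use it for finite-horizon tree MDPs, with bounds that sum over terminal states. Applied to the whole tree of depth $L$, it would produce a rate governed by $K$. Because the index $B_a$ is a minimum over prefixes, we may cut each episode at a depth of our choice. This confines the charges to children of near-optimal nodes, and gives a rate governed by $\kappa'$.

**Comparison with other planners:** Bartlett et al. (2019) recover the rates of OLOP with a different algorithm, PlaT$\gamma$POOS, which also adapts to unknown ranges of the rewards and noise. It builds a geometric decay of sample sizes with depth into its sampling rule, whereas our quotas exist only in the analysis. Jonsson et al. (2020) give gap-dependent, fixed-confidence guarantees for the closed-loop planner MDP-GapE. Neither work proves a bound for OLOP itself.

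**Open questions:** The proof gives $\mathbb Er_n=O\big(((\log n)^5/n)^\alpha\big)$. We chose the quotas for brevity, and we do not know the smallest valid power of $\log n$.

## Appendix. Proof of Theorem 1

Lemma 2 says that all the confidence intervals are valid with high probability. Lemma 3, which is deterministic, counts the poor episodes on that event. The theorem then follows by the pigeonhole principle.

**Lemma 2** *Let $\mathcal E$ be the event that, for all nodes $a\neq\emptyset$ and all $m\le M$ with $T_a(m)\ge1$,*

$$|\widehat\mu_a(m)-\mu(a)|\le\sqrt{\frac{2\log M}{T_a(m)}}.$$

*Then $\mathbb P(\mathcal E)\ge1-2L/M^2$.*

**Proof:** We take a union bound over the visited nodes only. Fix $1\le s,u\le M$ and $1\le t\le L$. Write $b=a^s_{1:t}$ and

$$S_{s,t,u}=\sum_{j=s}^M\xi_j\big(Y^j_t-\mu(a^j_{1:t})\big),\qquad \xi_j=\mathbb 1\{a^j_{1:t}=b,\ T_b(j)\le u\}.$$

Each $\xi_j$ is determined by $a^1,\dots,a^j$, and $\sum_j\xi_j\le u$.

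Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2/8}$ for every random variable $X\in[0,1]$ and every real $\theta$. Applying it conditionally to one episode at a time gives $\mathbb E\exp\big(\theta S_{s,t,u}-\frac{\theta^2}8\sum_j\xi_j\big)\le1$, and so $\mathbb Ee^{\theta S_{s,t,u}}\le e^{\theta^2u/8}$. With $x=\sqrt{2u\log M}$ and $\theta=\pm4x/u$, Markov's inequality yields

$$\mathbb P\big(|S_{s,t,u}|>x\big)\le2e^{-2x^2/u}=2M^{-4}.$$

If $a\in A^t$ is first visited in episode $s$ and $T_a(m)=u$, then $S_{s,t,u}=u\,(\widehat\mu_a(m)-\mu(a))$. A union bound over the $LM^2$ triples $(s,t,u)$ concludes. ■

**Lemma 3** *For $1\le H\le L$, let $N_H$ be the number of episodes $m$ with $V-V(a^m)>2\varepsilon_H$. On $\mathcal E$, we have $N_H\le D\lambda^H/K$.*

**Proof:** Give each node of depth $t\in\{1,\dots,H\}$ the quota

$$q_t=8L^2\gamma^{-2(H+1-t)}\log M\ \ge 1,\qquad\text{so that}\qquad 2\gamma^t\sqrt{\frac{2\log M}{q_t}}=\frac{\gamma^{H+1}}L. \tag{4}$$

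Consider an episode $m$ counted by $N_H$, and write $a=a^m$. Let $h\ge1$ be the smallest integer with $V-V(a)>2\varepsilon_h$, so that $h\le H$. For $1\le t<h$ we have $V-V(a_{1:t})\le V-V(a)\le2\varepsilon_t$. Since also $\emptyset\in\mathcal I_0$, we get

$$a_{1:t-1}\in\mathcal I_{t-1}\quad\text{for all }1\le t\le h. \tag{5}$$

Take $a^*\in A^L$ with $V(a^*)=V$. On $\mathcal E$, the upper bound in (1) shows that every $U$-value along $a^*$ is at least $V$. The selection rule then gives

$$U_{a_{1:h}}(m-1)\ge B_a(m-1)\ge B_{a^*}(m-1)\ge V.$$

Suppose that $T_{a_{1:t}}(m-1)\ge q_t$ for all $1\le t\le h$. Then $\mathcal E$, the lower bound in (1), and (4) would give

$$V\le U_{a_{1:h}}(m-1)\le\sum_{t=1}^h\gamma^t\left(\mu(a_{1:t})+2\sqrt{\frac{2\log M}{q_t}}\right)+\varepsilon_h\le V(a)+\gamma^{H+1}+\varepsilon_h\le V(a)+2\varepsilon_h,$$

contradicting the choice of $h$. Hence $T_{a_{1:t}}(m-1)<q_t$ for some $1\le t\le h$. We charge episode $m$ to one such node $a_{1:t}$.

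A node is charged only when it is visited with its count below its quota, and every visit raises the count by one. So a node of depth $t$ is charged at most $\lceil q_t\rceil\le2q_t$ times. By (5) and (2), at most $K|\mathcal I_{t-1}|\le KC\lambda^{t-1}$ nodes of depth $t$ are ever charged. Since $\gamma^{-2}\le\lambda$,

$$N_H\le\sum_{t=1}^H KC\lambda^{t-1}\cdot16L^2\lambda^{H+1-t}\log M\le16\,CKL^3\lambda^H\log M=\frac{D\lambda^H}K.\qquad■$$

**Proof of Theorem 1:** Let $H$ be the largest integer, possibly negative, with $D\lambda^H<M$. Since $D\ge1$ and $\lambda^L\ge\gamma^{-2L}\ge M$, we have $H<L$. Since $\lambda^{H+1}\ge M/D$ and $\gamma=\lambda^{-\alpha}$, we also have

$$2\varepsilon_H\le\frac2{1-\gamma}\left(\frac DM\right)^\alpha. \tag{6}$$

To obtain (3), it thus suffices to show that $r_n\le2\varepsilon_H$ on $\mathcal E$. If $H\le0$, this follows from $r_n\le\varepsilon_0$. If $H\ge1$, Lemma 3 gives

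$$N_H<M/K\le T_{a(n)}(M).$$

Some episode $m$ that begins with $a(n)$ is therefore not counted by $N_H$, and $r_n\le V-V(a^m)\le2\varepsilon_H$.

As $r_n\le1/(1-\gamma)$ always holds, (3) implies

$$\mathbb Er_n\le\frac2{1-\gamma}\left[\left(\frac DM\right)^\alpha+\frac L{M^2}\right].$$

Now $M\le n$, so $L=O(\log n)$ and $D=O((\log n)^4)$. The maximality of $M$ gives

$$n<(M+1)\left\lceil\frac{\log(M+1)}{2\log1/\gamma}\right\rceil\le4ML.$$

Hence $\mathbb Er_n=O\big(((\log n)^5/n)^\alpha\big)$. Finally, $\alpha=\frac{\log1/\gamma}{\log\kappa'}$ when $\gamma\sqrt{\kappa'}>1$, and $\alpha=\frac12$ otherwise. ■

**Proof of Remark 2:** Keep the same $H$ and work on $\mathcal E$. Each gap $V-V(a^m)$ is either at most $2\varepsilon_H$, or lies in $(2\varepsilon_h,2\varepsilon_{h-1}]$ for some $1\le h\le H$. For such $h$, Lemma 3 and $\gamma\lambda>1$ give $\varepsilon_{h-1}N_h\le\varepsilon_{H-1}D\lambda^H\le\varepsilon_{H-1}M$. Since $H<L$,

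$$R_n\le2\varepsilon_HM+\sum_{1\le h\le H}2\varepsilon_{h-1}N_h\le2LM\varepsilon_{H-1}\le\frac n\gamma\cdot2\varepsilon_H,$$

and (6) concludes. ■
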